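\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Single-trajectory Learning with Changing Rewards\\ and Unknown Dynamics in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graph bandit problem, an agent collects rewards along one trajectory and each move restricts the next. With a known graph and fixed reward distributions, it can learn at essentially the rate of an ordinary multi-armed bandit. We study what remains possible when the rewards are adversarial and the moves follow an unknown Markov decision process (MDP), with no resets and no mixing assumption. We give two polynomial-time algorithms that compete with stationary policies. With bandit feedback, the regret is $\tilde O(|S|^2|A|^{2/3}H^{1/3}T^{2/3})$ in every MDP, where $H$ bounds the cost of catching up with the competing policy. The dependence on $H$ and $T$ is optimal up to logarithms. When the rewards are revealed after each step, the regret has the optimal order $\tilde O(\sqrt T)$ in every aperiodic communicating MDP. Earlier results for stochastic communicating MDPs needed known transitions, and either exponential time or a planning oracle. Our main tool is an explicit linear space of dimension $\tilde O(n^4)$ that approximates the evolution of every Markov chain on $n$ states.
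\end{abstract}

\section{Introduction}

A robot that learns by moving cannot pick its next location freely, and nobody returns it to the start between trials. Zhang, Johansson and Li~\cite{ZJL} model this as the \textit{graph bandit}, in which an agent walks on a known graph with node set $S$ and samples the reward of each node it visits. They obtain $\tilde O(\sqrt{|S|T})$ regret, up to an additive travel cost, along a single undiscounted trajectory.

The model assumes that rewards keep the same distribution and that the agent knows where each move leads. Both assumptions can fail: demand for a service shifts, maps are incomplete, and moves go wrong. Time-varying rewards and graphs discovered during travel are both named in~\cite{ZJL} as further directions. Dropping the two assumptions gives a basic question of reinforcement learning (RL):
\begin{center}
\textit{Can an agent learn efficiently along one trajectory, under arbitrary rewards and unknown dynamics?}
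\end{center}
Most of the theory of adversarial MDPs assumes either that the state is reset regularly or that every policy forgets its starting state quickly. The graph bandit satisfies neither, since an agent that stays at a node never forgets where it began. For stochastic communicating MDPs without these assumptions, we know of no earlier polynomial-time algorithm with sublinear regret even for known transitions. For unknown transitions we know of no earlier regret bound.

\textit{Contributions.} We answer the question with the optimal exponent of $T$ in both standard feedback models.
\textbf{i)} With bandit feedback, the algorithm \texttt{Track} has regret $\tilde O(|S|^2|A|^{2/3}H^{1/3}T^{2/3})$ against every stationary policy of recovery cost at most $H$ (Theorem~\ref{thm:bandit}). This one condition covers graph bandits, strongly connected deterministic MDPs, mixing MDPs and aperiodic communicating MDPs (Lemma~\ref{lem:examples}).
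\textbf{ii)} With full information about past rewards, the algorithm \texttt{Ghost} has regret $\tilde O(\sqrt T)$ in aperiodic communicating MDPs (Theorem~\ref{thm:full}). Thus the $\sqrt T$ rate for fixed rewards~\cite{JOA} survives adversarial rewards.
\textbf{iii)} Both algorithms run in polynomial time without knowing the transitions, although finding the best stationary policy in hindsight is NP-hard. They work with a low-dimensional convex relaxation of the set of all Markov chains (Lemma~\ref{lem:space}).

We do not claim that the powers of $|S|$ and $|A|$ are optimal.

\subsection{Related work}

\noindent\textbf{Graph bandits and average-reward RL.} The graph bandit has been extended to several agents~\cite{PZL} and to changing graphs~\cite{CRMC}, with fixed reward distributions. For unknown communicating MDPs with fixed rewards, $\sqrt T$ regret is obtained in~\cite{JOA}; see~\cite{ZZC} for recent bounds.

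\vspace{5pt}
\noindent\textbf{Adversarial MDPs with mixing or resets.} The works~\cite{EKM,YMS,NGSA,DGS} study adversarial rewards on one trajectory under uniform mixing or ergodicity conditions. Unknown transitions are treated in the episodic model in~\cite{RM,JJLSY}, where minimax rates were recently obtained~\cite{LT,MZ}. There the agent and the competing policy restart together in every episode.

\vspace{5pt}
\noindent\textbf{Adversarial MDPs without mixing.} For known deterministic dynamics, efficient bandit algorithms attain regret $T^{3/4}$~\cite{ADT1} and $T^{2/3}$~\cite{DH}. The two closest works allow known stochastic dynamics that are communicating and have a state where the agent can wait. Chandrasekaran and Tewari~\cite{CT} obtain $\sqrt T$ regret with full information, in exponential time or, under a further assumption, with a planning oracle. Dai, Luo and Chen~\cite{DLC} treat bandit feedback, obtaining $T^{2/3}$ in exponential time and $T^{5/6}$ with an oracle. The exponent $2/3$ is forced by the lower bound for switching costs~\cite{DDKP}, whose exact order is determined in~\cite{Gan}.

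\vspace{5pt}
\noindent\textbf{Other related work.} Replacing a nonconvex family of dynamics by a fixed linear space is the idea of spectral filtering~\cite{HSZ}, introduced for symmetric linear systems. Our space rests on the classical location of the eigenvalues of stochastic matrices~\cite{DD,Kar,KS}. We also use batching~\cite{ADT2}, continuous exponential weights~\cite{HAK}, implicit exploration~\cite{Neu}, confidence sets for occupancy measures~\cite{RM}, and the idea from~\cite{CT} of intercepting a policy at a sampled future state.

\vspace{5pt}
\textit{Notation:} We write $[a:b]$ for the integers from $a$ to $b$, and $\Delta(X)$ for the distributions on $X$. Distributions are row vectors. The squared Hellinger distance is $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, so that $\|p-q\|_1\le 2h(p,q)$. The constants in $O(\cdot)$ are universal, and a tilde hides logarithmic factors.

\section{Problem formulation}

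An MDP has states $S$, actions $A$, and a transition kernel $P(\cdot|z)$ indexed by the pairs $z\in Z=S\times A$. Let $T\ge2$ be the horizon, and put
\[
n=|S|\ge2,\qquad K=|Z|,\qquad L=\lceil\log(6nKT^3)\rceil .
\]
For $x\in\Delta(Z)$, let $x^S$ be its state marginal and $xP$ the law of the next state. Let $x(\cdot|s)$ be the conditional law of the action, taken to be uniform if $x^S(s)=0$.

We work with losses, that is, one minus rewards. Arbitrary functions $\ell_0,\dots,\ell_{T-1}:Z\to[0,1]$ are fixed in advance. Rewards drawn from time-varying distributions are covered by conditioning on their values. The agent knows $S,A,T$, but neither $P$ nor the losses. It starts at $s_0$. At time $t$ it chooses $a_t$, pays $\ell_t(z_t)$ for $z_t=(s_t,a_t)$, and observes $s_{t+1}\sim P(\cdot|z_t)$. Under \textit{bandit feedback} it also observes $\ell_t(z_t)$. Under \textit{full information} it observes all of $\ell_t$.

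A \textit{comparator} $\pi$ is a stationary, possibly randomized, policy together with an initial distribution. Let $\mu^\pi_t\in\Delta(Z)$ be the law of its pair at time $t$. The regret against $\pi$ is
\begin{equation}
R_T(\pi)=\E\sum_{t=0}^{T-1}\ell_t(z_t)-\sum_{t=0}^{T-1}\ip{\mu_t^\pi}{\ell_t}.
\end{equation}
In the graph bandit, an action selects a neighbor or stays put. The benchmark of~\cite{ZJL} is the comparator that starts at the best node and remains there.

If an early action can shut the agent out of the region where $\pi$ lives, the regret can be linear. The following quantity measures the price of rejoining $\pi$.

\begin{definition}[Recovery cost]
Call $(t,s)$ reachable if $s_t=s$ has positive probability under some policy. Define
\[
H(\pi)=\max_{(t,s)\text{ reachable}}\ \min_\sigma\ \sum_{u=t}^{T-1}\|\mu^{\sigma,t,s}_u-\mu^\pi_u\|_1 .
\]
Here $\sigma$ ranges over all history-dependent randomized policies, and $\mu_u^{\sigma,t,s}$ is the law of $z_u$ when $\sigma$ starts from $s$ at time $t$.
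\end{definition}

The minimizing $\sigma$ may depend on $P$ and is not given to the agent.

\begin{definition}[Rendezvous time]
A positive integer $\tau$ is a rendezvous time if, for all $s,s'$, some policy started at $s$ is at $s'$ after exactly $\tau$ steps with probability at least $1/\tau$.
\end{definition}

A rendezvous time exists exactly when the uniformly random policy induces an irreducible aperiodic chain. We call such MDPs \textit{aperiodic communicating}. As usual, the diameter $D$ is the largest, over $s\ne s'$, of the least expected time to reach $s'$ from $s$. The next lemma is proved in Appendix~\ref{app:recovery}.

\begin{lemma}\label{lem:examples}
\textup{(a)} In a graph bandit, $H(\pi)\le2D$ for all $\pi$.

\textup{(b)} In a strongly connected deterministic MDP, $H(\pi)\le2n^2$ for all $\pi$ started at $s_0$.

\textup{(c)} If the $u$-step state laws of $\pi$ from any two states are within $2e^{-u/t_{\rm mix}}$ in $\|\cdot\|_1$ for all $u$, then $H(\pi)\le2(t_{\rm mix}+1)$.

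\textup{(d)} If $\tau$ is a rendezvous time, then $H(\pi)\le2\tau^2$ for all $\pi$.

\textup{(e)} If $D<\infty$ and some state has an action that surely stays there, as in~\cite{CT,DLC}, then $\lceil12D\rceil$ is a rendezvous time.
\end{lemma}

\section{Offline Planning}

With fixed rewards, planning on a graph is a shortest-path problem~\cite{ZJL}. With changing rewards, the best stationary policy is hard to find.

\begin{remark}\label{rem:hard}
Take a graph with $3\le n<T$ and a node $v$. Charge loss one for being away from $v$ at times divisible by $n$, and for being at $v$ at other times. A comparator with zero loss surely first returns to $v$ after exactly $n$ steps. Its route cannot repeat a node, since by stationarity the shortened route would also have positive probability. So zero loss is attainable if and only if the graph is Hamiltonian. See~\cite{MGLA} for related hardness results.
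\end{remark}

We therefore enlarge the set of comparators. Partition $[0:T-1]$ by intersecting it with the intervals $\{0\}$ and $[2^r:2^{r+1}-1]$, $r\ge0$. Let $\cV\subseteq\mathbb R^T$ be spanned by the sequences
\begin{equation}
t\mapsto t^i\,\mathbf 1\{t\in J\}\,\mathbf 1\{t\equiv c \bmod k\},\qquad 0\le i\le220n^2L,\quad 0\le c<k\le7n,
\end{equation}
where $J$ runs over the parts of the partition. Then $\cV$ contains the constants, and $m:=\dim\cV=O(n^4L^2)$. Define the polytope of \textit{schedules}
\begin{equation}
\cQ=\big\{(q_t)_{t\in[0:T-1]}:\ q_t\in\Delta(Z)\text{ for all }t,\ \ (q_t(z))_t\in\cV\text{ for all }z\big\}.
\end{equation}
It has dimension at most $Km$ and does not depend on $P$.

\begin{lemma}[Universal relaxation]\label{lem:space}
For every kernel $P$ and every comparator $\pi$, there is $q^\pi\in\cQ$ with $\|q^\pi_t-\mu^\pi_t\|_1\le1/T$ for all $t\in[0:T-1]$.
\end{lemma}

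The reason is that a slowly decaying mode of a Markov chain must oscillate at nearly a rational frequency with small denominator.

\begin{proof}
Let $W$ be the state transition matrix of $\pi$, and let $\nu$ be its initial law.

\textit{Step 1: eigenvalues.} We use the Dmitriev--Dynkin inequality~\cite{DD,KS}: every eigenvalue $\lambda$ of an $n\times n$ stochastic matrix satisfies
\begin{equation}\label{eq:DD}
|\mathrm{Im}\,\lambda|\le(1-\mathrm{Re}\,\lambda)\cot(\pi/n)\le\tfrac n\pi(1-\mathrm{Re}\,\lambda).
\end{equation}
(In this step $\pi$ is the number.) Let $\lambda=e^{-\delta+\mathrm i\theta}$ be a nonzero eigenvalue of $W$, with $\delta\ge0$. By Dirichlet's approximation theorem, there are integers $1\le k\le7n$ and $j$ with $\varphi:=|k\theta-2\pi j|\le1/n$.

We claim that $\varphi\le2nk\delta$. This is clear if $k\delta\ge1$. Otherwise, \eqref{eq:DD} for the eigenvalue $\lambda^k$ of $W^k$ gives
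\[
\tfrac2\pi\varphi\le\sin\varphi\le\tfrac n\pi(e^{k\delta}-\cos\varphi)\le\tfrac n\pi\big(2k\delta+\varphi^2/2\big)\le\tfrac1\pi(2nk\delta+\varphi/2),
\]
which proves the claim. Therefore
\begin{equation}\label{eq:root}
\lambda=\zeta e^{\omega},\qquad \zeta^k=1,\qquad|\omega|\le3n\delta .
\end{equation}

\textit{Step 2: geometric sequences.} Put $\Lambda=2nL\ge4$. Let $\xi\in\mathbb C$ be within $1/T$ of an eigenvalue $\lambda$. We show that $(\xi^t)_t$ is within $e^{-\Lambda}$ of $\cV+\mathrm i\cV$ in the supremum norm. Each part of the partition can be treated separately, and $\{0\}$ is trivial. Consider the part contained in $[R:2R-1]$, where $R=2^r$.

If $R\le10\Lambda$, polynomial interpolation is exact. Assume $R>10\Lambda$, so that $T\ge10$. If $|\lambda|\le1/2$, then $|\xi^t|\le0.6^R\le e^{-\Lambda}$. Otherwise $\xi=\lambda e^{\omega'}$ with $|\omega'|\le4/T$. If moreover $\delta R\ge\Lambda+4$, then again $|\xi^t|\le e^{-\Lambda}$.

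In the remaining case, \eqref{eq:root} gives $\xi^t=\zeta^te^{t(\omega+\omega')}$ with
\[
|t(\omega+\omega')|\le6n(\Lambda+4)+4\le14n\Lambda .
\]
For $i>110n\Lambda=220n^2L$, the $i$th Taylor term of the exponential has modulus at most $(14en\Lambda/i)^i\le e^{-i}$. Dropping these terms costs at most $e^{-\Lambda}$. What remains is a polynomial times the $k$-periodic sequence $\zeta^t$, as required.

\textit{Step 3: matrix powers.} The matrix $W$ need not be diagonalizable. List its eigenvalues $\lambda_1,\dots,\lambda_n$ with multiplicity. Then
\[
(\xi I-W)^{-1}=\sum_{i=1}^n\frac{\prod_{j<i}(W-\lambda_jI)}{\prod_{j\le i}(\xi-\lambda_j)} .
\]
Indeed, after multiplication by $\xi I-W$ the sum telescopes to $I$, by the Cayley--Hamilton theorem.

Let $\Gamma$ be the boundary of the union of the discs of radius $1/T$ around the eigenvalues. Its length is at most that of $n$ such circles. On $\Gamma$, the resolvent has maximum-row-sum norm at most $\sum_i2^{i-1}T^i\le(2T)^n$. For each $z$ we have $\mu_t^\pi(z)=\nu W^tv$ with a column vector $v\in[0,1]^S$. Cauchy's formula writes this sequence as an integral of the sequences $(\xi^t)_t$, $\xi\in\Gamma$, against a complex measure of total variation at most $n(2T)^n$.

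Distance to a subspace is a seminorm. By Step 2, after taking real parts, there is $(y_t(z))_t\in\cV$ with
\[
|y_t(z)-\mu_t^\pi(z)|\le n(2T)^ne^{-\Lambda}\le\varepsilon:=\frac1{6KT}\qquad\text{for all }t.
\]

\textit{Step 4: normalization.} Let $y'_t(z)=y_t(z)+(1-\sum_{z'}y_t(z'))/K$. Its entries sum to one and are within $2\varepsilon$ of those of $\mu_t^\pi$. Hence $q^\pi_t(z)=(y'_t(z)+2\varepsilon)/(1+2K\varepsilon)$ defines a schedule, and $\|q_t^\pi-\mu_t^\pi\|_1\le6K\varepsilon=1/T$.
\end{proof}

\section{Optimistic Learning on a Single Trajectory}

\subsection{The Algorithm}

A schedule need not be achievable by any policy. \texttt{Track} therefore charges each schedule for its distance from what the agent might be able to do next.

Split time into consecutive \textit{episodes} $I_1,I_2,\dots$ of $B$ steps, the last possibly shorter. Nothing is reset between them. Before episode $b$, let $N_b(z)$ be the number of visits to $z$ and let $\hat P_b$ be the empirical kernel. Define
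\begin{equation}
\mathcal C_b(z)=\Big\{p\in\Delta(S):\ \Big|\sqrt{p(s')}-\sqrt{\hat P_b(s'|z)}\Big|\le\sqrt{L/N_b(z)}\ \text{ for all }s'\Big\},
\end{equation}
with $\mathcal C_b(z)=\Delta(S)$ if $N_b(z)=0$. A \textit{plausible flow} is a sequence $(\phi_t)_{t\in I_b}$ in $\Delta(Z)$ whose first state marginal is the point mass at the agent's current state, and whose consecutive terms satisfy
\begin{equation}\label{eq:flow}
\phi^S_{t+1}=\phi_tP_t\quad\text{for some kernel $P_t$ with }P_t(\cdot|z)\in\mathcal C_b(z)\text{ for all }z.
\end{equation}
These conditions are linear in the variables $\phi_t(z)$ and $\phi_t(z)P_t(s'|z)$. So the penalty
\begin{equation}
g_b(q)=\min_{\phi\text{ plausible}}\ \sum_{t\in I_b}\|q_t-\phi_t\|_1
\end{equation}
is convex in $q$ and is computed by a linear program.

\begin{algorithm}[ht]
\caption{\texttt{Track}}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE Episode length $B\in[1:T]$. Set $\beta=n^2L^{3/2}\sqrt{B/T}$ and $\eta=\beta/B$.
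\FOR{$b=1,\dots,\lceil T/B\rceil$}
\STATE Let $p_b$ be the law on $\cQ$ with density proportional to $\exp(-\eta\sum_{b'<b}f_{b'})$, and let $\bar q$ be its mean.
\STATE Compute $x\in\cQ$ with $\max_t\|x_t-\bar q_t\|_1\le1/T$.
\STATE Find a plausible flow $\phi$ attaining $g_b(x)$.
\STATE For $t\in I_b$, play $a_t\sim\phi_t(\cdot|s_t)$ and observe $\ell_t(z_t)$.
\STATE With $w_t(z)=\max\{\phi_t(z),x_t(z)\}+\beta$, set
\[
f_b(q)=g_b(q)+\sum_{t\in I_b}\frac{q_t(z_t)\,\ell_t(z_t)}{w_t(z_t)} .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Theorems}

Running times count operations on real numbers.

\begin{theorem}[Bandit feedback]\label{thm:bandit}
\textup{\texttt{Track}} can be implemented in time polynomial in $|S|,|A|,T$. For every MDP, every loss sequence and every comparator $\pi$,
\begin{equation}\label{eq:main}
R_T(\pi)\le O\big(n^2KL^{3/2}\sqrt{BT}\big)+\frac{2H(\pi)T}{B}.
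\end{equation}
In particular, given $H\in[1,T]$, the choice $B=\lceil(H^2T/(n^4K^2L^3))^{1/3}\rceil$ yields
\begin{equation}\label{eq:tuned}
R_T(\pi)=O\big(|S|^2|A|^{2/3}H^{1/3}T^{2/3}\log(|S||A|T)\big)\qquad\text{whenever }H(\pi)\le H .
\end{equation}
\end{theorem}

\textit{Proof Sketch:} Exponential weights pays only for the dimension of $\cQ$. By convexity, the average penalty covers the agent's deviation from the mean schedule, while $q^\pi$ pays about $H(\pi)$ per episode. The true trajectory law differs from that of the plausible flow, but the squared Hellinger distances sum to $\tilde O(nK)$ over all episodes. The term $\beta$ in the denominator controls the resulting bias. Appendix~\ref{app:bandit} gives the full proof. \qed

If no bound on $H(\pi)$ is known, tuning with $H=1$ gives \eqref{eq:tuned} for all comparators at once, with $1+H(\pi)$ in place of $H^{1/3}$.

\begin{theorem}[Full information]\label{thm:full}
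There is an algorithm, \textup{\texttt{Ghost}}, that is given a rendezvous time $\tau$ but not the kernel $P$, runs in time polynomial in $|S|,|A|,\tau,T$, and satisfies
\[
R_T(\pi)\le\mathrm{poly}(|S|,|A|,\tau,\log T)\,\sqrt T
\]
for every loss sequence and every comparator $\pi$. The polynomial is universal.
\end{theorem}

\textit{Proof Sketch:} Bounding the size of the model error as above would cost $\sqrt{BT}$, which again leads to $T^{2/3}$. We instead make the error cancel in expectation. Consider a simulated agent, the \textit{ghost}, that may jump to any state. One set of transition samples determines a target law for it. An independent set gives an unbiased estimate of $P$, which enters only through the landing distribution of jumps made at state-independent times. The ghost's law is then an affine function of this estimate, so its expectation equals the target. Only $\tilde O(\sqrt T)$ jumps are needed, and the real agent catches up after each. Appendix~\ref{app:full} specifies the algorithm and gives the full proof. \qed

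\begin{remark}[Comparison to earlier results]
By Lemma~\ref{lem:examples}(d,e), both theorems apply to all comparators in the setting of~\cite{CT,DLC}, with polynomial dependence on $D$. The table omits logarithms and factors polynomial in $|S|,|A|,D$. These factors are larger in our bounds than in the exponential-time ones.
\begin{center}
\begin{tabular}{lllll}
\hline
 & Feedback & Transitions & Regret & Computation\\
\hline
\cite{CT} & full & known & $\sqrt T$ & exponential, or oracle\\
\cite{DLC} & bandit & known & $T^{2/3}$ & exponential\\
\cite{DLC} & bandit & known & $T^{5/6}$ & oracle\\
Theorem~\ref{thm:bandit} & bandit & unknown & $T^{2/3}$ & polynomial\\
Theorem~\ref{thm:full} & full & unknown & $\sqrt T$ & polynomial\\
\hline
\end{tabular}
\end{center}
\end{remark}

The rate $\sqrt T$ is already necessary for prediction with two experts. The next statement, proved in Appendix~\ref{app:recovery}, shows that \eqref{eq:tuned} is tight in $H$ and $T$. It also shows that the diameter alone cannot replace $H$ or $\tau$.

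\begin{proposition}[Tightness]\label{prop:lower}
The following hold even if $P$ is known.

\textup{(a)} Fix $\varepsilon>0$ and let $4\le H\le T^{1-\varepsilon}$, with $T$ large. In some MDP with three states and two actions, every bandit algorithm has regret $\tilde\Omega(H^{1/3}T^{2/3})$ for some losses and some $\pi$ with $H(\pi)\le H$.

\textup{(b)} Let $10$ divide $T$. In some MDP with two states, two actions and $D=1$, every full-information algorithm has regret at least $T/100$ for some losses and some $\pi$ started at $s_0$.
\end{proposition}

\section{Conclusion and Future Work}

Efficient learning under adversarial rewards does not require resets, mixing or known dynamics. With bandit feedback it suffices that the competing policy can be rejoined. With full information, aperiodic communicating MDPs allow $\sqrt T$ regret. Our bounds hold in expectation, for losses fixed in advance, and the running times are polynomials of high degree. It remains open to find the optimal dependence on $|S|$ and $|A|$, and to decide whether Theorem~\ref{thm:full} holds under a bound on the recovery cost alone.

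\appendices

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

We use Lemmas~\ref{lem:conc} and~\ref{lem:hell} of Appendix~\ref{app:tools}. The first term of \eqref{eq:main} is $O(K\beta T)$, so we may assume $\beta\le1$. Also $\beta\ge1/T$.

Let $\E_b$ denote expectation given everything before the first action of episode $b$. For $t\in I_b$, let $\mu_t$ be the corresponding conditional law of $z_t$.

\vspace{5pt}
\noindent\textbf{The model error.}
Consider the laws of $(z_t)_{t\in I_b}$ produced by the action rules $\phi_t(\cdot|s)$ under $P$ and under the kernels $P_t$ of \eqref{eq:flow}. Let $h_b$ be their Hellinger distance. Their marginals are $\mu_t$ and $\phi_t$, so $h(\mu_t,\phi_t)\le h_b$.

By Lemma~\ref{lem:conc}(a), with probability at least $1-T^{-2}$ all the confidence sets contain the true rows. If this holds before episode $b$, then
\[
h^2\big(P(\cdot|z),P_t(\cdot|z)\big)\le\frac{4nL}{\max\{1,N_b(z)\}} .
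\]
Let $c_b(z)$ count the visits to $z$ in episode $b$. In that case Lemma~\ref{lem:hell} gives
\[
h_b^2\le68nL\ \E_b\sum_z\min\Big\{1,\frac{c_b(z)}{\max\{1,N_b(z)\}}\Big\}\le272nL\ \E_b\sum_z\log\frac{1+N_b(z)+c_b(z)}{1+N_b(z)} .
\]
The second step uses $\min\{1,2u\}\le4\log(1+u)$. The logarithms telescope, and $h_b^2\le2$ always. Hence
\begin{equation}\label{eq:hsum}
\E\sum_bh_b^2=O(nKL^2).
\end{equation}

Put $e_t(z)=(\sqrt{\mu_t(z)}-\sqrt{\phi_t(z)})^2$, so that $\sum_ze_t(z)\le h_b^2$. By Cauchy--Schwarz,
\[
\mu_t(z)\le\big(\sqrt{\phi_t(z)}+\sqrt{e_t(z)}\big)^2\le(\phi_t(z)+\beta)(1+e_t(z)/\beta).
\]
Together with $\bar q_t(z)\le x_t(z)+1/T$, this yields
\begin{equation}\label{eq:ratio}
\frac{\mu_t(z)}{w_t(z)}\le1+\frac{e_t(z)}\beta,\qquad\bar q_t(z)\le w_t(z).
\end{equation}

\vspace{5pt}
\noindent\textbf{The loss of the agent.}
Since $0\le1-\bar q_t/w_t\le1$ and $\phi_t\le w_t$,
\begin{align*}
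\sum_z\mu_t(z)\ell_t(z)\Big(1-\frac{\bar q_t(z)}{w_t(z)}\Big)
&\le\|\mu_t-\phi_t\|_1+\sum_z\big(w_t(z)-\bar q_t(z)\big)\\
&\le2h_b+\tfrac12\|\phi_t-x_t\|_1+K\beta .
\end{align*}
By the choice of $\phi$ and Jensen's inequality,
\[
\sum_{t\in I_b}\|\phi_t-x_t\|_1=g_b(x)\le g_b(\bar q)+\frac{|I_b|}T\le\int g_b\,dp_b+|I_b|\beta .
\]
Summing over $t$ and using $2h_b\le\beta+h_b^2/\beta$, we obtain
\begin{equation}\label{eq:agent}
\E_b\sum_{t\in I_b}\ell_t(z_t)\le\E_b\int f_b\,dp_b+|I_b|(K+2)\beta+\frac{Bh_b^2}\beta .
\end{equation}

\vspace{5pt}
\noindent\textbf{The loss of the comparator.}
By \eqref{eq:ratio},
\begin{equation}\label{eq:comp}
\E_bf_b(q^\pi)\le\sum_{t\in I_b}\ip{q_t^\pi}{\ell_t}+\frac{Bh_b^2}\beta+g_b(q^\pi).
\end{equation}
If the confidence sets contain the true rows, the marginals of any policy started at the current state form a plausible flow. The current time and state are almost surely reachable, so $g_b(q^\pi)\le H(\pi)+|I_b|/T$ in this case. In every case $g_b\le2|I_b|$. Therefore
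\begin{equation}\label{eq:pen}
\E\sum_bg_b(q^\pi)\le\lceil T/B\rceil H(\pi)+2 .
\end{equation}

\vspace{5pt}
\noindent\textbf{The second moment.}
We have $\int q_t(z)^2dp_b\le\bar q_t(z)\le w_t(z)$. By Cauchy--Schwarz and \eqref{eq:ratio},
\begin{equation}\label{eq:second}
\E_b\int f_b^2\,dp_b\le8B|I_b|+2B\sum_{t\in I_b}\sum_z\frac{\mu_t(z)}{w_t(z)}\le2B|I_b|(K+4)+\frac{2B^2h_b^2}\beta .
\end{equation}

\vspace{5pt}
\noindent\textbf{Combining the terms.}
The function $F=\sum_bf_b$ is convex, and $0\le F\le3T^2$ on $\cQ$. Applying $e^{-u}\le1-u+u^2/2$ for $u\ge0$ in each episode gives
\[
\log\int e^{-\eta F}dp_1\le-\eta\sum_b\int f_b\,dp_b+\frac{\eta^2}2\sum_b\int f_b^2\,dp_b .
\]
The set $(1-T^{-2})q^\pi+T^{-2}\cQ$ has $p_1$-measure at least $T^{-2Km}$, and $F\le F(q^\pi)+3$ on it. Hence
\[
\sum_b\int f_b\,dp_b\le F(q^\pi)+3+\frac{2Km\log T}\eta+\frac\eta2\sum_b\int f_b^2\,dp_b .
\]
Take expectations, and insert \eqref{eq:hsum}, \eqref{eq:agent}--\eqref{eq:second} and Lemma~\ref{lem:space}. Since $\eta=\beta/B$ and $m=O(n^4L^2)$,
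\[
R_T(\pi)\le O\Big(K\beta T+\frac{Bn^4KL^3}\beta\Big)+\frac{2H(\pi)T}B .
\]
The choice of $\beta$ gives \eqref{eq:main}.

For \eqref{eq:tuned}, let $B_0=(H^2T/(n^4K^2L^3))^{1/3}\le T$. The claimed bound is $O(HT/B_0)$. It is trivial if $B_0<1$, and otherwise follows from \eqref{eq:main} and $B_0\le B\le2B_0$.

\vspace{5pt}
\noindent\textbf{Running time.}
The space $\cV$ has an explicit spanning set of polynomial size. Within its affine hull, $\cQ$ contains the Euclidean ball of radius $1/K$ around the uniform schedule and lies in the concentric ball of radius $\sqrt T$. The logarithm of the unnormalized density of $p_b$ is concave, has a polynomial Lipschitz constant, and is evaluated by linear programming.

Such a density can be sampled to total variation error $\gamma$ in time polynomial in these parameters, the dimension and $1/\gamma$~\cite{LV}. By Hoeffding's inequality, an average of polynomially many samples satisfies line 3 with probability at least $1-T^{-2}$. So, with probability at least $1-1/T$, the implementation agrees with the algorithm that replaces each failed average by $\bar q$. This adds at most one to the regret. \qed

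\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

Write $X\lesssim Y$ if $X\le\mathrm{poly}(K,\tau,L)\,Y$ for a universal polynomial. In this appendix,
\[
B=\lceil\sqrt T\rceil,\qquad\eta=T^{-1/2},\qquad M_0=B+576n^3L,\qquad M_1=M_0+BL .
\]
We may assume $M_0\le T/2$, since otherwise $T\lesssim\sqrt T$.

\subsection{The ghost}

The ghost runs on the times $[t_0:T-1]$, which are split into episodes $I_b$ of $B$ steps. The time $t_0$ is fixed later. The ghost makes transitions according to $P$, but may jump to any state after each transition.

It keeps two lists of transition samples for every pair $z$. Each list starts with $M_1$ independent samples, and the ghost's own transitions from $z$ are appended to the two lists alternately. For the analysis, regard each list as the revealed prefix of an infinite i.i.d.\ sequence, with all sequences independent.

\vspace{5pt}
\noindent\textbf{A norm on schedules.}
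One can compute in polynomial time a set $\mathcal T$ of $m$ times such that $|v_t|\le2\sum_{u\in\mathcal T}|v_u|$ for all $v\in\cV$ and all $t$. This is a $2$-approximate barycentric spanner of the evaluation functionals~\cite{AK}.

Give $\cV^Z$ the Euclidean norm $\|q\|^2=\sum_{u\in\mathcal T}\|q_u\|_2^2$. Then $\|q_t\|_1\le G\|q\|$ with $G=2\sqrt{Km}$, and $\cQ$ has squared diameter at most $2m$. Let $\nabla_t$ be the gradient of $q\mapsto\ip{q_t}{\ell_t}$ in this norm, so that $\|\nabla_t\|\le G$. For $t<t_0$ set $\nabla_t=0$.

\vspace{5pt}
\noindent\textbf{The plan.}
We recursively define target laws $y_t\in\Delta(Z)$. Before episode $b$, put
\[
N_b(z)=M_0+\Big\lfloor\frac18\sum_{t_0\le t<\min I_b}y_t(z)\Big\rfloor,\qquad\epsilon_b(z)=2\sqrt{nL/N_b(z)} .
\]
Thus $N_b\le T$ is now determined by planned visits. Let $\hat P_b$ and $\tilde P_b$ be the empirical kernels formed from the first $N_b(z)$ entries of the first and second sequences, respectively. Define
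\[
\cQ_b=\big\{q\in\cQ:\ \|q_t\hat P_b-q^S_{t+1}\|_1\le\ip{q_t}{\epsilon_b}+2/T\ \text{ for all }t\le T-2\big\},
\]
and replace it by $\cQ$ if it is empty. Starting from the uniform schedule $q^{(t_0-1)}$, set, for $t\in I_b$,
\begin{equation}\label{eq:ogd}
q^{(t)}=\mathrm{Proj}_{\cQ_b}\big(q^{(t-1)}-\eta\nabla_{t-\tau-1}\big),\qquad x_t=q^{(t)}_t .
\end{equation}
At the first time of the episode, let $y_t=x_t$. For $t,t+1\in I_b$, let
\[
\rho_t=6n\ip{y_t}{\epsilon_b},\qquad y_{t+1}=(1-\rho_t)x_{t+1}+\rho_tU,
\]
where $U$ is uniform on $Z$. The choice of $M_0$ gives $0<\rho_t\le1/2$. For all other $t$ put $\rho_t=0$.

Finally, for $t,t+1\in I_b$, let $C_t$ be the Markov kernel on $S$ given by a maximal coupling of $y_t\hat P_b$ and $x^S_{t+1}$. That is,
\begin{equation}\label{eq:couple}
y_t\hat P_bC_t=x_{t+1}^S,\qquad\sum_s(y_t\hat P_b)(s)\big(1-C_t(s,s)\big)=\tfrac12\|y_t\hat P_b-x_{t+1}^S\|_1 .
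\end{equation}
The losses are fixed. By induction, $N_b,x_t,y_t,\rho_t$ and $C_t$ are therefore functions of the first sequences alone.

\vspace{5pt}
\noindent\textbf{The motion.}
For a transition kernel $R$, define the vector
\begin{equation}\label{eq:nu}
\nu_t(R)=U^S+\frac{1-\rho_t}{\rho_t}\,y_t(\hat P_b-R)\,C_t,
\end{equation}
whose entries sum to one. At the first time $t$ of an episode, the ghost jumps to $\tilde s_t\sim y_t^S$. At each time $t$ it plays $\tilde a_t\sim y_t(\cdot|\tilde s_t)$ and draws $s'\sim P(\cdot|\tilde z_t)$, where $\tilde z_t=(\tilde s_t,\tilde a_t)$. If the episode continues, then
\[
\tilde s_{t+1}\sim\begin{cases}C_t(s',\cdot)&\text{with probability }1-\rho_t,\\ \nu_t(\tilde P_b)&\text{with probability }\rho_t.\end{cases}
\]
This counts as a jump if $\tilde s_{t+1}\neq s'$. If a list has fewer than $N_b(z)$ entries, or $\nu_t(\tilde P_b)$ has a negative entry, the ghost acts arbitrarily from then on.

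Because of the delay in \eqref{eq:ogd}, the ghost can be run up to $\tilde s_{t+\tau}$ using only the losses before time $t$.

\begin{proposition}\label{prop:ghost}
For every comparator $\pi$,
\[
\E\sum_{t\ge t_0}\big(\ell_t(\tilde z_t)-\ip{\mu_t^\pi}{\ell_t}\big)\lesssim\sqrt T .
\]
There is an explicit integer $J\lesssim\sqrt T$, independent of $t_0$ and $P$, such that the ghost makes at most $J$ jumps with probability at least $1-3T^{-2}$.
\end{proposition}

\begin{proof}
Call a kernel \textit{accurate} in episode $b$ if each row $z$ is within $\epsilon_b(z)$ of $P(\cdot|z)$ in $\|\cdot\|_1$. By Lemma~\ref{lem:conc}(a), all $\hat P_b$ and $\tilde P_b$ are accurate with probability at least $1-2T^{-2}$.

\textit{Step 1: the plan has small regret.} For $t\in I_b$ we have $N_b(z)\ge\frac18\sum_{t_0\le u\le t}y_u(z)$, because $M_0\ge B+1$. The inequality $\sum_ia_i/\sqrt{a_1+\dots+a_i}\le2\sqrt{\sum_ia_i}$ and Cauchy--Schwarz then give
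\begin{equation}\label{eq:width}
\sum_b\sum_{t\in I_b}\ip{y_t}{\epsilon_b}\le12\sqrt{nKLT},\qquad\sum_t\rho_t\lesssim\sqrt T .
\end{equation}
Within an episode, projection is onto a fixed convex set, so
\begin{equation}\label{eq:stable}
\|q^{(t+1)}_v-q^{(t)}_v\|_1\le\eta G^2\qquad\text{for }t,t+1\in I_b\text{ and all }v.
\end{equation}

If $\hat P_b$ is accurate, then $q^\pi$ satisfies the constraints defining $\cQ_b$, by Lemma~\ref{lem:space} and $\mu_t^\pi P=(\mu_{t+1}^\pi)^S$. If this holds for all $b$, expanding $\|q^{(t)}-q^\pi\|^2$ and telescoping as in~\cite{Zin} gives
\[
\sum_{u=t_0}^{T-\tau-2}\ip{q_u^{(u+\tau)}-q_u^\pi}{\ell_u}\le\frac m\eta+\frac{\eta G^2T}2 .
\]
Replacing $q_u^{(u+\tau)}$ by $x_u$ costs at most $\tau\eta G^2$ when $u$ and $u+\tau$ share an episode. It costs at most one for each other $u$, and there are at most $\tau$ of these per episode. The last $\tau+1$ times cost at most one each. Since $\ip{y_t}{\ell_t}\le\ip{x_t}{\ell_t}+\rho_{t-1}$, we conclude that
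\begin{equation}\label{eq:plan}
\E\sum_{t\ge t_0}\ip{y_t-\mu_t^\pi}{\ell_t}\lesssim\sqrt T .
\end{equation}

\textit{Step 2: the ghost's law is affine in $\tilde P_b$.} For a kernel $R$, define vectors $\Phi_t(R)\in\mathbb R^Z$, $t\in I_b$. At the first time of the episode let $\Phi_t(R)=y_t$. Afterwards let
\[
\Phi^S_{t+1}(R)=(1-\rho_t)\Phi_t(R)PC_t+\rho_t\nu_t(R),\qquad\Phi_{t+1}(R)(s,a)=\Phi^S_{t+1}(R)(s)\,y_{t+1}(a|s).
\]
Each $\Phi_t$ is affine in $R$. By \eqref{eq:couple} and \eqref{eq:nu},
\[
\Phi^S_{t+1}(R)-y^S_{t+1}=(1-\rho_t)\big[(\Phi_t(R)-y_t)P+y_t(P-R)\big]C_t .
\]
It follows that $\Phi_t(P)=y_t$, and that $\|\Phi_t(R)-y_t\|_1\le2B$ for every $R$. Given the first sequences, the map $\Phi_t$ is fixed and $\tilde P_b$ has mean $P$. Consequently
\begin{equation}\label{eq:unbiased}
\E\,\Phi_t(\tilde P_b)=\E\,y_t .
\end{equation}

Let $E_b$ be the event that, in every episode up to and including $b$, the lists were long enough and both estimates were accurate. This event is determined before episode $b$. On $E_b$, all entries of $\nu_t(P)$ and $\nu_t(\tilde P_b)$ lie in $[\frac2{3n},\frac4{3n}]$, by the choice of $\rho_t$. So the ghost is well defined, and the law of $\tilde z_t$ given the history before the episode is $\Phi_t(\tilde P_b)$.

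Moreover $\frac12\nu_t(P)\le\nu_t(\tilde P_b)\le2\nu_t(P)$, and the recursion for $\Phi_t$ has nonnegative coefficients. Hence
\begin{equation}\label{eq:sandwich}
\tfrac12y_t\le\Phi_t(\tilde P_b)\le2y_t\qquad\text{on }E_b .
\end{equation}

\textit{Step 3: the lists are long enough.} For each $z$, apply Lemma~\ref{lem:conc}(b) to the number of visits to $z$ in episode $b$, multiplied by $\mathbf 1_{E_b}$. By \eqref{eq:sandwich}, the following holds with probability at least $1-Ke^{-L}$. For every $b$ such that $E_b$ occurs, the ghost has visited each $z$ at least $\frac14\sum_{t\le\max I_b}y_t(z)-BL$ times by the end of episode $b$.

Each list of $z$ then has at least
\[
M_1+\frac18\sum_{t\le\max I_b}y_t(z)-\frac{BL}2-1\ \ge\ N_{b+1}(z)
\]
entries. Initially $M_1\ge N_1(z)$. By induction, all $E_b$ hold except with probability $2T^{-2}+Ke^{-L}$.

By Step 2,
\[
\E\,\ell_t(\tilde z_t)\le\E\big[\mathbf 1_{E_b}\ip{\Phi_t(\tilde P_b)}{\ell_t}\big]+\Pr(E_b^c)\le\E\ip{y_t}{\ell_t}+(2B+2)\Pr(E_b^c).
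\]
Summing over $t$ and using \eqref{eq:plan} proves the regret bound.

\textit{Step 4: jumps.} On $E_b$, equations \eqref{eq:couple} and \eqref{eq:sandwich} bound the probability of a jump between $t,t+1\in I_b$, given the history before the episode, by
\[
\rho_t+2\ip{y_t}{\epsilon_b}+\|y_t\hat P_b-x^S_{t+1}\|_1 .
\]
We have $\|y_t-x_t\|_1\le2\rho_{t-1}$, $x_t\le2y_t$ and $q^{(t)}\in\cQ_b$. With \eqref{eq:stable}, these give
\[
\|y_t\hat P_b-x^S_{t+1}\|_1\le2\rho_{t-1}+2\ip{y_t}{\epsilon_b}+2/T+\eta G^2 .
\]
Let $X_b\in[0,B]$ be the number of jumps in episode $b$, including the first, multiplied by $\mathbf 1_{E_b}$. By \eqref{eq:width}, the conditional expectations of the $X_b$ sum to at most an explicit deterministic $J_0\lesssim\sqrt T$. Lemma~\ref{lem:conc}(b) gives the claim with $J=\lceil2J_0+BL\rceil$, since $(K+1)e^{-L}\le T^{-2}$.
\end{proof}

\subsection{Following the ghost}

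The real agent cannot jump. Put
\[
M_2=16nL\tau^4,\qquad M_3=4\tau^2(J+L)+\tau,\qquad M=2M_1+M_2+M_3\lesssim\sqrt T .
\]
The algorithm \texttt{Ghost} has three phases. The first two have a deterministic total length $t_0\lesssim\sqrt T$. We may assume $t_0<T$, which also gives $M_2\le T$.

\vspace{5pt}
\noindent\textbf{Phase 1: collecting samples.}
We explore as in~\cite{E3}. Regard the transitions from each pair in this phase as successive entries of an i.i.d.\ sequence. Call a pair \textit{finished} once it has $M$ samples, and estimate its row from the first $M_2$.

By Lemma~\ref{lem:conc}(a), with probability at least $1-T^{-2}$ all these estimates have $\|\cdot\|_1$-error at most $1/(2\tau^2)$. Using them in place of the true rows for $\tau$ transitions then changes the probability of any event by at most $1/(4\tau)$.

Run $4\tau(KM+L)$ rounds of $\tau+1$ steps. In each round, use the policy that maximizes the estimated probability of playing an unfinished pair. This probability involves only the rows of finished pairs. While an unfinished pair exists, its true maximum is at least $1/\tau$. So, as long as the estimates made so far have the stated accuracy, a round succeeds with conditional probability at least $1/(2\tau)$.

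At most $KM$ successes are needed. By Lemma~\ref{lem:conc}(b), all pairs are finished except with probability $O(T^{-2})$. Of the samples after the first $M_2$ of each pair, $2M_1$ start the ghost's lists and $M_3$ are kept in \textit{reserve}.

For every target state, compute by dynamic programming the policy that maximizes the estimated probability of being there after exactly $\tau$ steps. Call one run of such a policy a \textit{chase}. By the same error bound, a chase succeeds with probability at least $1/(2\tau)$ from every state.

\vspace{5pt}
\noindent\textbf{Phase 2: removing dependence.}
The agent's state is correlated with the stored samples. To remove this correlation, it performs $2\tau L$ chases toward one fixed state $s^\circ$. Each chase puts mass at least $1/(2\tau)$ on $s^\circ$ from every start. So the final state can be coupled, with probability at least $1-e^{-L}$, to the one obtained by beginning this phase at $s^\circ$.

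Up to an event of probability $O(T^{-2})$, we may therefore analyze an idealized process. In it, the agent is handed $M$ independent samples of each pair and begins Phase 2 at $s^\circ$. We condition on the first $M_2$ samples of each pair and assume that they have the stated accuracy. We also let the reserve be unlimited for the moment.

\vspace{5pt}
\noindent\textbf{Phase 3: tracking.}
Start the ghost at time $t_0$. At each time $t$ at which no chase is in progress, the agent does the following.
\begin{itemize}
\item If $s_t=\tilde s_t$, it plays $\tilde a_t$. Its observed transition serves as the ghost's transition.
\item Otherwise, it runs the ghost $\tau$ steps ahead on unused reserve samples and chases $\tilde s_{t+\tau}$. If $t+\tau\ge T$, it instead acts arbitrarily until the end, and the ghost finishes on reserve samples.
\end{itemize}
The second rule needs only losses that have already been revealed. In both cases every transition of the ghost is a fresh sample from the true row. Thus the ghost has exactly the law analyzed in Proposition~\ref{prop:ghost}.

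After a successful chase, a new chase starts only if the ghost jumps again. The ghost's initial placement also counts as a jump. So, except with probability $3T^{-2}$, there are at most $J$ successful chases. By Lemma~\ref{lem:conc}(b), except with a further probability $e^{-L}$, there are then at most $4\tau(J+L)$ chases in all.

On this event at most $M_3$ reserve samples are used, so the finite reserve suffices. Also $z_t=\tilde z_t$ at all but $M_3$ times $t\ge t_0$. The exceptional events add $O(1/T)$ to the regret. Hence
\[
R_T(\pi)\le t_0+M_3+O(1)+\E\sum_{t\ge t_0}\big(\ell_t(\tilde z_t)-\ip{\mu_t^\pi}{\ell_t}\big)\lesssim\sqrt T .
\]
The algorithm uses only linear algebra, finite-horizon dynamic programming, and Euclidean projections onto polytopes with linear descriptions of polynomial size. It therefore runs in polynomial time. \qed

\section{Auxiliary Inequalities}\label{app:tools}

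\begin{lemma}\label{lem:conc}
\textup{(a)} For each $z$, take an i.i.d.\ sequence from $P(\cdot|z)$, and let $\hat p_{z,N}$ be the empirical law of its first $N$ entries. With probability at least $1-T^{-2}$, for all $z,s'$ and $N\in[1:T]$,
\[
\Big|\sqrt{\hat p_{z,N}(s')}-\sqrt{P(s'|z)}\Big|\le\sqrt{L/N},\qquad\text{and hence}\qquad\|\hat p_{z,N}-P(\cdot|z)\|_1\le2\sqrt{nL/N}.
\]

\textup{(b)} Let $X_i\in[0,c]$ be an adapted sequence with conditional means $\bar X_i$. Each of the following holds with probability at least $1-e^{-L}$, simultaneously for all $j$:
\[
\sum_{i\le j}X_i\ge\frac12\sum_{i\le j}\bar X_i-cL,\qquad\qquad\sum_{i\le j}X_i\le2\sum_{i\le j}\bar X_i+cL .
\]
\end{lemma}

\begin{proof}
(a) For a Bernoulli sample mean $\hat p$, Chernoff's bound gives $\Pr(N\,\mathrm{kl}(\hat p,p)>L)\le2e^{-L}$. Also $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. Take a union bound over $z,s',N$.

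(b) On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. So $\exp(\sum_{i\le j}(\bar X_i/2-X_i)/c)$ and $\exp(\sum_{i\le j}(X_i-2\bar X_i)/c)$ are supermartingales. Apply Ville's inequality.
\end{proof}

The next lemma is a truncated form of the known subadditivity of the Hellinger distance~\cite{Jay}.

\begin{lemma}\label{lem:hell}
Let $\mathbb P,\mathbb Q$ be the laws of two finite Markov chains $(z_t)$ of the same finite length, with the same initial law and with kernels $W_t,W'_t$. Put $\gamma_t=h^2(W_t(z_t,\cdot),W'_t(z_t,\cdot))$ and $\Sigma=\sum_t\gamma_t$. Then
\[
h^2(\mathbb P,\mathbb Q)\le17\,\E_{\mathbb P}\min\{1,\Sigma\}.
\]
\end{lemma}

\begin{proof}
Work under $\mathbb P$. Let $\xi_t=\sqrt{W'_t(z_t,z_{t+1})/W_t(z_t,z_{t+1})}$ and $X=\prod_t\xi_t$. Given the past, $\xi_t-1$ has mean $-\gamma_t/2$ and second moment at most $\gamma_t$.

Put $\psi(u)=1/(1+u)$. Its tangent at $1$ shows that $1-u\le4\psi(u)-2$. Hence
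\[
h^2(\mathbb P,\mathbb Q)=2\,\E(1-X)\le8\big(\E\,\psi(X)-\tfrac12\big).
\]
For $u,\xi\ge0$,
\[
\psi(u\xi)-\psi(u)=-\frac{u(\xi-1)}{(1+u)^2}+\frac{u^2(\xi-1)^2}{(1+u)^2(1+u\xi)} .
\]
So multiplying a partial product by $\xi_t$ raises the conditional expectation of $\psi$ by at most $\gamma_t/8+\gamma_t$.

Let $X'$ be the product of those $\xi_t$ for which $\sum_{u\le t}\gamma_u\le1$. This condition is known before $\xi_t$ is drawn. Therefore $\E\,\psi(X')\le\frac12+\frac98\E\min\{1,\Sigma\}$. Finally,
\[
\psi(X)\le\psi(X')+\mathbf 1\{\Sigma>1\}\le\psi(X')+\min\{1,\Sigma\}.\qedhere
\]
\end{proof}

\section{Additional Properties of the Recovery Cost}\label{app:recovery}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
Fix a reachable $(t,s)$. Each time step contributes at most $2$ to the recovery cost.

(a) Draw $v\sim(\mu^\pi_{t+D})^S$. Walk to $v$, wait there until time $t+D$, and then follow $\pi$.

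(b) Draw $v\sim(\mu^\pi_{t+n^2})^S$, and let $p$ be the period of the transition graph. There are walks from $s_0$ to $s$ and to $v$ of lengths $t$ and $t+n^2$. So all walks from $s$ to $v$ have length congruent to $n^2$ modulo $p$. In a strongly connected digraph, every length in this residue class that is at least $(n-1)^2+1$ occurs~\cite{Sch}. Take a walk of length $n^2$, and then follow $\pi$.

(c) Follow $\pi$ from $s$, and sum the geometric series.

(d) Simulate a copy of the comparator up to time $t+\tau$, and try to be at its state at that time. On failure, extend the simulation by $\tau$ steps and try again. On success, follow $\pi$, and let the copy continue along the agent's trajectory. By the Markov property, the copy has marginals $\mu_u^\pi$. The two trajectories disagree for at most $\tau^2$ steps in expectation.

(e) Let $s^\circ$ be the state where the agent can wait. By Markov's inequality, it can be reached within $2D$ steps with probability at least $1/2$. Likewise, a target $s'$ can be reached from $s^\circ$ within $2D$ steps with probability at least $1/2$. Hence some duration $u\le2D$ has probability at least $1/(4D+2)$. With $\tau=\lceil12D\rceil$, go to $s^\circ$, wait until time $\tau-u$, and then leave for $s'$. This succeeds with probability at least $1/(8D+4)\ge1/\tau$.
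\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) We use the following result of~\cite[Section~5]{DDKP}. In the two-armed adversarial bandit with losses in $[0,1]$ and cost $c$ per switch, where $1\le c\le T^{1-\varepsilon}$, every strategy has expected regret $\tilde\Omega(c^{1/3}T^{2/3})$, switching costs included, for some loss sequence fixed in advance.

Let $c=H/4$. The states are $1,2$ and a corridor, the actions are $1,2$, and $s_0=1$. In state $i$, action $i$ stays put and the other action enters the corridor. In the corridor, action $i$ leads to state $i$ with probability $1/c$ and otherwise stays. The comparator that starts and stays at $i$ has recovery cost at most $2(1+c)\le H$.

Given bandit losses, assign to state $i$ half the loss of arm $i$, and to the corridor loss one. A bandit player can simulate any MDP algorithm by playing the most recently visited of the states $1,2$. Each corridor step costs the MDP algorithm at least $1/2$ more than half the player's loss. Each switch requires an exit from the corridor, and the expected number of exits is at most $1/c$ times the expected number of corridor steps. So the MDP regret is at least half the player's regret with switching costs.

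(b) Let $S=\{0,1\}$ and $s_0=0$. Action $1$ changes the state surely, and action $2$ changes it with probability $1-1/T$. Thus $D=1$. Call $(s_t+t)\bmod2$ the phase. Action $1$ preserves the phase, and action $2$ flips it with probability $1/T$.

Draw $\chi\in\{0,1\}$ uniformly. The losses are zero before time $0.9T$. From then on, the loss is one exactly when the phase differs from $\chi$. The agent's phase at time $0.9T$ is independent of $\chi$, and it changes later with probability at most $0.1$. So the agent's expected loss is at least $0.04T$.

If $\chi=0$, always playing action $1$ has zero loss. If $\chi=1$, always playing action $2$ has expected loss $\frac12(1+(1-2/T)^t)\le0.6$ at each time $t\ge0.9T$. The better comparator therefore loses at most $0.03T$ on average over $\chi$.
\end{proof}

\end{document}
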